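\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ds}{d_\ast}

\title{Service Scheduling for Equal-Size Random Requests with Fixed Per-Slot Waiting Costs and Arbitrary Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a slotted service facility that receives equal-size requests in bounded i.i.d.\ batches. Each request must be finished within $D$ slots, the service cost is convex and increasing, and each unfinished request pays a fixed cost $d$ at every slot boundary. Burra, Singh and Kuri solved the case of $D=2$, Bernoulli arrivals and quadratic service cost, and left longer deadlines open. We determine, for every $2\le D\le\infty$, the exact value $\ds$ of the waiting cost below which deferring service pays. It does not depend on $D$. For Bernoulli arrivals and quadratic cost we also obtain an optimal policy in closed form for every $D\ge3$, when $d$ lies in an explicit interval immediately below $\ds$. It differs from the two-slot policy and changes infinitely often as $d\uparrow\ds$. For the remaining parameters we give structural results, and a finite approximation with an error bound whose size is bounded independently of $D$.
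\end{abstract}

\section{Introduction}
A processor, a data center or a charging station whose energy bill is convex in its load gains by spreading work over time. Its customers prefer to leave early. When a customer pays the same amount for a slot of waiting no matter how little of its work remains, the total cost is discontinuous and nonconvex. One must then decide whether to defer at all, and if so, how much.

Burra, Singh and Kuri~\cite{fixed} answered both questions for Bernoulli$(p)$ requests of size $\psi$, quadratic service cost and a deadline of two slots. By their Theorem~3.1, nothing is deferred if
\begin{equation}\label{eq:bsk}
d\ \ge\ \frac{(1-p)\psi^2}{1+\sqrt{1-p}},
\end{equation}
and otherwise a part of every request is deferred according to an affine rule. They name deadlines of three or more slots as future work. Their analysis uses two facts: the state is a single number, and a slot without an arrival empties the system. Both fail when $D\ge3$.

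In this paper we allow any deadline, any convex increasing service cost and batch arrivals. A longer deadline gives the scheduler more ways to smooth the load, so one might expect deferral to remain profitable at higher waiting costs. We show that it does not. In particular, \eqref{eq:bsk} is the exact condition for every $D\ge2$. The best way to defer does change with the deadline.

\subsection{Related work}
The closest work is~\cite{fixed}. The same authors treat waiting costs that are linear~\cite{linear} or quadratic~\cite{quadratic} in the deferred amount, again with a deadline of two slots. Speed scaling with hard deadlines goes back to~\cite{yds}. In~\cite{gaujal}, it is posed as a Markov decision process and monotonicity of the optimal policy is proved, without waiting costs. Our objective is a slotted version of flow time plus energy, for which~\cite{albers} gives offline and competitive online algorithms with unit-size jobs. In~\cite{chen}, threshold policies are shown to give the optimal delay--power tradeoff for Bernoulli arrivals. Packets are indivisible there, so the holding cost is linear in the backlog.

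We use several standard tools. Bellman's equation is obtained by the vanishing discount method~\cite{hl}. Our comparison lemma is a lattice argument in the manner of Topkis~\cite{topkis}. The shift in it is the one used in $L^\natural$-convexity arguments for inventories~\cite{zipkin} and transmission queues~\cite{ding}; our cost permits only integer shifts. Cutting the backlog into layers is in the spirit of the single-unit decomposition in~\cite{mt}. Rounding with one common random shift is a form of dependent rounding~\cite{btv}.

\subsection{Our Contribution}
All results concern equal-size requests and a known arrival law.
\begin{enumerate}
\item For every deadline, convex increasing service cost and bounded i.i.d.\ batch law, we find the exact deferral threshold $\ds$ and show that it is independent of the deadline. Below $\ds$, an optimal policy defers service whenever a largest batch arrives (Theorem~\ref{thm:main}).
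\item For Bernoulli arrivals, quadratic cost, every $D\ge3$ and $\ds-\frac25\ds^2/\psi^2\le d<\ds$, we give an optimal policy and its cost explicitly (Proposition~\ref{prop:exact}).
\item For every $d>0$, we show that lengthening the deadline beyond an explicit $D_0$ gains nothing. We give an approximate policy with an error bound (Propositions~\ref{prop:bounds} and~\ref{prop:approx}).
\item We identify the tardiness penalties for which the two-slot threshold always remains valid (Proposition~\ref{prop:tardy}).
\end{enumerate}
For $D\ge3$ and $d<\ds$, we do not obtain a closed form outside the setting of item~2.

\subsection{Applications and Motivation}
Fixed waiting costs are motivated in~\cite{fixed} by the storage that a job holds until it leaves a data center, and by tardiness relative to a soft deadline of one slot. Both grow by a fixed amount with each additional slot. We therefore charge $d$ per slot of waiting. A penalty charged only once gives the same model for $D=2$ and a different one for $D\ge3$. We return to it at the end of Section~\ref{sec:opt}.

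\section{System Model}
\subsection{Service request model}
In slot $t\ge1$, $a_t$ requests arrive. The $a_t$ are i.i.d.\ on $\{0,\dots,K\}$, with $K\ge1$ and $p_i=\Prob(a_t=i)$. We write $p=p_K$ and $q=1-p$, assume $0<p<1$, and put $a_t=0$ for $t\le0$. Bernoulli arrivals correspond to $K=1$. We take the common request size $\psi$ as the unit of work. Work is divisible. A request arriving in slot $t$ must be finished by the end of slot $t+D-1$, where $D\in\{2,3,\dots,\infty\}$.

\subsection{Cost model}
There are two costs.
\begin{itemize}
\item \emph{Service cost:} serving $s$ units in a slot costs $f(s)$, where $f:[0,\infty)\to[0,\infty)$ is convex and strictly increasing.
\item \emph{Waiting cost:} each request that is unfinished at the end of a slot costs $d>0$.
\end{itemize}
For $f(s)=s^2$, results for general $\psi$ follow on replacing $d$ by $d/\psi^2$ and multiplying costs by $\psi^2$.

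Let $x_t$ be the backlog at the end of slot $t$, with $x_0=0$. The workload in slot $t$ is $w_t=x_{t-1}+a_t$ and the service is $s_t=w_t-x_t$. Every feasible schedule satisfies
\begin{equation}\label{eq:feas}
0\le x_t\le\min\{w_t,\ a_t+a_{t-1}+\dots+a_{t-D+2}\}
\end{equation}
and leaves at least $\lceil x_t\rceil$ requests unfinished. Conversely, if~\eqref{eq:feas} holds, first-come first-served order meets all deadlines and leaves exactly $\lceil x_t\rceil$ requests unfinished. We therefore define a \emph{policy} as a possibly randomized rule that chooses $x_t$ subject to~\eqref{eq:feas}, knowing $a_1,\dots,a_t$. Its cost is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[f(s_t)+d\lceil x_t\rceil\big],
\]
and $g_D$ is the infimum over policies. The \emph{no-deferral policy} $x_t\equiv0$ costs $\bar f:=\E f(a_1)$. For $D=2$, $K=1$ and $f(s)=s^2$, the stage cost is the one in Bellman's equation of~\cite{fixed}.

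\section{Optimal Scheduling}\label{sec:opt}
We first write the problem as a Markov decision process. The state in slot $t$ is $(w_t,z_t)$, where $z_t=(a_t,\dots,a_{t-D+2})$ is the recent history. Let $b(z)$ be the sum of the entries of $z$. Let $z\oplus a$ be the history obtained by putting $a$ in front and dropping the last entry. For $D=\infty$ we use a single symbol $\ast$, with $b(\ast)=\infty$ and $\ast\oplus a=\ast$. A history determines its $D$, so one notation serves all deadlines. We admit all pairs $(w,z)$ with $w\ge0$.

To compare states, we write $z'\le_n z$, for an integer $n\ge0$, if
\[
b(z'\oplus i_1\oplus\dots\oplus i_j)\le b(z\oplus i_1\oplus\dots\oplus i_j)+n
\]
for all $j\ge0$ and $i_1,\dots,i_j\in\{0,\dots,K\}$. The two histories may belong to different deadlines.

\begin{lemma}\label{lem:bellman}
There is a function $V\ge0$, continuous in $w$, with $V(0,z)=0$ and
\begin{equation}\label{eq:bellman}
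g_D+V(w,z)=\min_{0\le u\le\min\{w,b(z)\}}\big\{f(w-u)+d\lceil u\rceil+\E V(u+a,z\oplus a)\big\},
\end{equation}
where $a$ has the law of $a_1$, such that the following hold. Let $\pi(w,z)$ be the smallest minimizer.
\begin{enumerate}
\item[(a)] The policy $x_t=\pi(w_t,z_t)$ is optimal.
\item[(b)] If $z'\le_n z$ and $w'\ge w+n$, then $V(w',z')+V(w,z)\ge V(w+n,z')+V(w'-n,z)$.
\item[(c)] If $z'\le_n z$ and $w'\le w+n$, then $\pi(w',z')\le\pi(w,z)+n$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:bellman}.\end{proof}

These comparisons give bounds that are uniform in the deadline. Define
\[
L=\frac{f(2K)-f(K)}K,\qquad N=\Big\lfloor\frac{KL}d\Big\rfloor,
\]
and let $D_0$ be the least integer $D_0\ge2$ with $(1+\frac d{4L})^{D_0-1}\ge N+1$.

\begin{prop}\label{prop:bounds}
\begin{enumerate}
\item[(a)] For every $D$, the policy $\pi$ has $s_t\le K$ and $x_t\le N$ in all slots. For $D=\infty$ it also has $s_t\ge d\lceil x_t\rceil/L$.
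\item[(b)] A schedule for $D=\infty$ with $x_t\le N$ and $s_t\ge d\lceil x_t\rceil/(2L)$ in all slots meets the deadline $D_0$. Hence $x_t=\pi(w_t,\ast)$ is optimal for every $D\ge D_0$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:bounds}.\end{proof}

\paragraph{The threshold.} Let $R(u)=\sum_{i<K}p_i\,(f(i+u)-f(i))$. Since $p<1$, the contraction mapping theorem gives a unique continuous $J:[0,1]\to\mathbb R$ with
\begin{equation}\label{eq:J}
J(x)=\min_{0\le u\le1}\big\{f(K+x-u)-f(K)+R(u)+pJ(u)\big\}.
\end{equation}
Let $\mu(x)$ be the smallest minimizer, and define
\begin{equation}\label{eq:dstar}
\ds=-qJ(0),\qquad \delta=\ds-d.
\end{equation}
Neither $D$ nor $d$ appears in~\eqref{eq:J}. Put $G_K=J-J(0)$, and $G_i(x)=f(i+x)-f(i)$ for $i<K$. Let $G=\sum_ip_iG_i=R+pG_K$. All these functions vanish at $0$, and~\eqref{eq:J} becomes
\begin{equation}\label{eq:GK}
G_K(x)=\min_{0\le u\le1}\big\{f(K+x-u)-f(K)+\ds+G(u)\big\}.
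\end{equation}
For $a\in\{0,\dots,K\}$ and $x,u\in[0,1]$ with $u\le a+x$, define
\[
\sigma_a(x,u)=f(a+x-u)-f(a)+\ds\one_{\{u>0\}}+G(u)-G_a(x).
\]
The next lemma deals with backlogs of at most one request.

\begin{lemma}\label{lem:sigma}
We have $\sigma_a(x,u)\ge0$, and $\sigma_a(x,0)=0$ for $a<K$. If $\ds>0$, then $\mu(x)>0$ and $\sigma_K(x,\mu(x))=0$ for all $x\in[0,1]$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:layers}.\end{proof}

We cut a larger backlog into \emph{layers} $x_t^i=\min\{1,(x_t-i+1)^+\}$, $i\ge1$. The waiting costs of the layers add up exactly. By convexity, the layers together save no more service cost than they would separately. To state this, put
\[
\Delta_t^i=x_t^i-x_{t-1}^i,\qquad \sigma_t^i=\sigma_{a_t}(x_{t-1}^i,x_t^i),\qquad
\chi_t=f(s_t)-f(a_t)-\sum_i\big(f(a_t-\Delta_t^i)-f(a_t)\big).
\]

\begin{lemma}\label{lem:layers}
Under every policy, $\chi_t\ge0$ and $\sigma_t^i\ge0$. If the backlog is bounded, then
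\begin{equation}\label{eq:identity}
\sum_{t=1}^T\E\big[f(s_t)+d\lceil x_t\rceil\big]=T\bar f+\sum_{t=1}^T\E\Big[\chi_t+\sum_i\sigma_t^i-\delta\lceil x_t\rceil\Big]+O(1)
\end{equation}
as $T\to\infty$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:layers}.\end{proof}

\subsection{Optimal policy for special cases}
The \emph{two-slot policy} chooses $x_t=\mu(x_{t-1})$ if $a_t=K$, and $x_t=0$ otherwise. It is feasible for every $D\ge2$. For the quadratic case we write
\[
\alpha=\sqrt q,\qquad \rho=\frac1{1+\alpha},\qquad \lambda=p\rho^2=\frac{1-\alpha}{1+\alpha}.
\]

\begin{prop}\label{prop:two}
\begin{enumerate}
\item[(a)] If $d<\ds$, the two-slot policy costs $\bar f-p\delta$. It is then optimal if $K=1$ and $D=2$.
\item[(b)] If $K=1$ and $f(s)=s^2$, then $\ds=q\rho$ and $\mu(x)=(x+\alpha)/(1+\alpha)$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:two}.\end{proof}

The expressions in~(b) are the threshold and the affine rule of~\cite{fixed}. Under that rule, the backlog approaches one whole request during a run of arrivals but never reaches it. With a third slot it pays to reach it. An untouched request can then be treated as a new arrival in the next empty slot.

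For $K=1$ and $k\ge2$, define the levels
\begin{equation}\label{eq:levels}
\bar x_j=1-\rho^j\,\frac{1-\lambda^{k-j}}{1-\lambda^k},\qquad j=0,\dots,k,
\end{equation}
so that $0=\bar x_0<\bar x_1<\dots<\bar x_k=1$. When $x_{t-1}=\bar x_j$, the \emph{$k$-level policy} chooses
\[
x_t=\begin{cases}
\bar x_{\min\{j+1,k\}},&\text{if }a_t=1,\\
0,&\text{if }a_t=0\text{ and }j<k,\\
\bar x_1,&\text{if }a_t=0\text{ and }j=k.
\end{cases}
\]
Its backlog is at most $1$, and is zero after two consecutive empty slots. So it is feasible for every $D\ge3$. For $k\ge1$ let
\[
\varepsilon_k=\rho^{2k-1}\frac{1-\lambda}{1-\lambda^k},\qquad
\gamma_k=\frac{qp^k(\delta-\varepsilon_k)}{1-qp^{k-1}}.
\]
If $\delta>0$, then $\gamma_k$ is eventually positive and tends to zero. Hence $\gamma:=\max_k\gamma_k$ exists and is positive.

\begin{prop}\label{prop:exact}
Let $K=1$, $f(s)=s^2$, $3\le D\le\infty$ and $0<\delta\le\frac25\ds^2$.
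\begin{enumerate}
\item[(a)] Every $k$ with $\gamma_k=\gamma$ is at least $3$, and its $k$-level policy is optimal. The optimal cost is $g_D=p-p\delta-\gamma$.
\item[(b)] For fixed $p$ and $\delta\downarrow0$, these $k$ tend to infinity, and
\[
g_2-g_D=\Theta(\delta^{1+\kappa}),\qquad\text{where }\kappa=\frac{\ln p}{2\ln\rho}>0.
\]
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:exact}.\end{proof}

Thus, in the setting of this proposition, $g_D$ has infinitely many linear pieces as a function of $d$, and they accumulate at $\ds$. In contrast, $g_2$ is linear on all of $(0,\ds)$.

\subsection{Approximate policy}
For general parameters, Proposition~\ref{prop:bounds} leads to a finite problem. Fix an integer $m\ge L/d$. Restrict workloads to multiples of $1/m$ in $[0,N+K]$, and backlogs to multiples of $1/m$ in $[0,N]$.
\begin{itemize}
\item If $D<D_0$, use the states $(w,z)$ and the actions $u\le\min\{w,b(z)\}$.
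\item If $D\ge D_0$, use the state $w$ alone and the actions $u$ with $w-u\ge d\lceil u\rceil/(2L)$.
\end{itemize}
A Markov decision process with finitely many states and actions has a stationary deterministic policy that minimizes the average cost among all randomized history-dependent policies, and linear programming finds one~\cite[Chapter~9]{puterman}. Call it $\pi_m$. Let $f_m$ be the piecewise linear interpolation of $f$ at the multiples of $1/m$.

\begin{prop}\label{prop:approx}
The policy $\pi_m$ meets the deadline $D$ and costs at most $g_D+\max_{[0,K]}(f_m-f)$. In particular, it is optimal if $f=f_m$ on $[0,K]$, and it is within $1/(4m^2)$ of optimal if $f(s)=s^2$.
\end{prop}
\begin{proof} See Appendix~\ref{app:approx}.\end{proof}

The number of states is $m(N+K)+1$ if $D\ge D_0$, and $(K+1)^{D-1}$ times that if $D<D_0$. It is bounded independently of $D$, although the bound grows at least exponentially in $1/d$.

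\subsection{Optimal policy for the general case}
We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the model of Section~2 with any deadline $2\le D\le\infty$. Let $\ds$ be given by~\eqref{eq:J} and~\eqref{eq:dstar}; it does not depend on $D$.
\begin{enumerate}
\item If $d\ge\ds$, the no-deferral policy is optimal.
\item If $d<\ds$, then $g_D\le\bar f-p(\ds-d)$, so the no-deferral policy is not optimal. The optimal policy $\pi$ defers service in every slot with $K$ arrivals. It never serves more than $K$ units in a slot or keeps more than $N$ requests waiting. For $D\ge D_0$, a policy that depends only on the workload is optimal.
\item If $K=1$ and $f(s)=s^2$, then $\ds=(1-p)/(1+\sqrt{1-p})$. If also $D\ge3$ and $\ds-\frac25\ds^2\le d<\ds$, the $k$-level policy is optimal for any $k$ that maximizes $\gamma_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The policy $\pi$ is optimal and has bounded backlog, so~\eqref{eq:identity} applies to it. If $\delta\le0$, the expectations on the right of~\eqref{eq:identity} are nonnegative. Hence $g_D\ge\bar f$, which is part~1.

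Let $\delta>0$. Proposition~\ref{prop:two}(a) gives $g_D\le g_2\le\bar f-p\delta$. So the policy $\pi$ for deadline $2$ must leave the empty state. That is, $\pi(i,(i))>0$ for some $i\le K$, where $(i)$ is a history of length one. Now take any $D$ and a slot with $a_t=K$. Then $i\le w_t$ and $(i)\le_0z_t$, and Lemma~\ref{lem:bellman}(c) gives $\pi(w_t,z_t)\ge\pi(i,(i))>0$. The rest of part~2 is Proposition~\ref{prop:bounds}. Part~3 follows from Propositions~\ref{prop:two}(b) and~\ref{prop:exact}(a).
\end{proof}

For Bernoulli arrivals, parts~1 and~2 say that it is optimal to defer either no request or a part of every request, for every deadline and every convex increasing cost.

\subsection*{More general models}
Suppose that a request finished $j$ slots after its arrival slot pays $dc_j$ in total, where $c_0=0$ and $1=c_1\le c_2\le\cdots$. It is charged $d(c_i-c_{i-1})$ at the $i$th slot boundary that it crosses, and any order of service is allowed. Our model has $c_j=j$. The two-slot threshold is valid for all service costs and arrival laws exactly when the penalty is at least linear.

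\begin{prop}\label{prop:tardy}
\begin{enumerate}
\item[(a)] If $c_j\ge j$ for all $j<D$, the no-deferral policy is optimal if and only if $d\ge\ds$.
\item[(b)] Let $K=1$ and $f(s)=s^2$. Suppose that $\sum_{i=1}^jp^{i-1}(c_i-c_{i-1}-1)<0$ for some $j<D$. Then the no-deferral policy is not optimal for some $d>\ds$. If $c_j<j$, this hypothesis holds for all $p$ close to $1$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:tardy}.\end{proof}

For a penalty charged only once ($c_j=1$ for $j\ge1$) and $D\ge3$, part~(b) applies with $j=2$ for every $p$. We do not determine the threshold of that model.

\section{Comparative Numerical Evaluation}
Take $K=1$, $f(s)=s^2$ and $p=3/4$. Then $\rho=2/3$, $\lambda=1/3$ and $\ds=1/6$, and Theorem~\ref{thm:main} gives an explicit optimal policy for all $d\ge7/45$ and $D\ge3$. At $d=7/45$, the values $\gamma_6,\gamma_7,\gamma_8$ are about $1.6$, $2.7$ and $2.5$ times $10^{-4}$, and $k=7$ is optimal. The table shows the backlog after $j$ consecutive arrivals to an empty system.
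\begin{center}
\begin{tabular}{|c|ccccccc|c|}
\hline
$j$&1&2&3&4&5&6&7&Optimal cost\\ \hline
$D=2$&0.333&0.556&0.704&0.802&0.868&0.912&0.941&0.74167\\
$D\ge3$&0.334&0.557&0.707&0.810&0.883&0.941&1&0.74140\\ \hline
\end{tabular}
\end{center}
The no-deferral policy costs $0.75$. The two optimal policies differ noticeably only in long runs. This is why the third slot gains little near the threshold.

\section{Conclusion}
For equal-size requests in bounded i.i.d.\ batches, convex increasing service costs and a fixed waiting cost per slot, we found the exact deferral threshold and showed that it is the same for all deadlines (Theorem~\ref{thm:main}). For Bernoulli arrivals, quadratic cost and $D\ge3$, we gave an explicit optimal policy whenever $d\ge\ds-\frac25\ds^2$. For other parameters below the threshold we gave structural bounds and an approximation with a guarantee. Exact policies for small $d$, unequal request sizes, and the game among selfish agents of~\cite{fixed} with longer deadlines are not settled here.

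\appendix
\section{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}
(a) For $0<\beta<1$, let $V_\beta(w,z)$ be the infimum of the expected $\beta$-discounted cost from $(w,z)$. It is finite, because we may always clear the system. Conditioning on the next arrival gives the discounted Bellman equation. If $w=0$, the constraints that involve entries of $z$ are redundant. So $v_\beta:=V_\beta(0,z)$ depends only on $D$, and $0\le(1-\beta)v_\beta\le f(K)$.

For $w\le w'$ we have
\[
0\le V_\beta(w',z)-V_\beta(w,z)\le f(w')-f(w).
\]
For the left inequality, start from $w$ and copy the services of a schedule for $w'$, truncated at the available work. For the right one, start from $w'$, copy the backlogs of a schedule for $w$, and use convexity.

There are countably many histories over all deadlines. By the Arzel\`a--Ascoli theorem and a diagonal argument, there is one sequence $\beta\uparrow1$ along which, for all $D$ and $z$, $(1-\beta)v_\beta$ converges to some $g$ and $V_\beta(\cdot,z)-v_\beta$ converges locally uniformly to some $V(\cdot,z)\ge0$. In the limit we obtain~\eqref{eq:bellman} with $g$ in place of $g_D$. A smallest minimizer exists because $\lceil u\rceil$ is lower semicontinuous.

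Summing this equation along $\pi$ and using $V\ge0$ shows that $\pi$ costs at most $g$. Conversely, the discounted cost $C_\beta$ of any policy satisfies $f(0)+\beta C_\beta\ge v_\beta$. For a nonnegative sequence, the upper limit of the Abel means is at most that of the Ces\`aro means. So every policy costs at least $g$. Hence $g=g_D$ and $\pi$ is optimal.

(b) The constants $v_\beta$ cancel, so it suffices to treat $V_\beta$. Take schedules $(x'_t)$ from $(w',z')$ and $(x_t)$ from $(w,z)$, driven by the same arrivals. Define
\[
\tilde x'_t=\min\{x'_t,x_t+n\},\qquad \tilde x_t=\max\{x'_t,x_t+n\}-n,
\]
as schedules from $(w+n,z')$ and $(w'-n,z)$. Their workloads are $\min\{w'_t,w_t+n\}$ and $\max\{w'_t,w_t+n\}-n$. Both backlogs are nonnegative. They obey the deadline constraints, the second because $z'\le_nz$.

The new pair of backlogs is either $(x'_t,x_t)$ or $(x_t+n,x'_t-n)$. As $n$ is an integer, the total waiting cost is unchanged. For any reals $P,P',S,S'$, the two numbers
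\[
\min\{P,S\}-\min\{P',S'\},\qquad\max\{P,S\}-\max\{P',S'\}
\]
lie between $P-P'$ and $S-S'$ and have the same sum as these. So the new services lie between the old ones and have the same sum. They are nonnegative, and by convexity they cost no more in total. Taking infima proves~(b).

(c) Let $u'=\pi(w',z')$ and $u=\pi(w,z)$, and suppose that $u'>u+n$. Then $u+n$ is feasible at $(w',z')$. Also $u'-n$ is feasible at $(w,z)$, since $w'-n\le w$ and $b(z')-n\le b(z)$. The new services $w'-u-n$ and $w-u'+n$ lie between $w'-u'$ and $w-u$ and have the same sum. The total waiting cost is unchanged. By~(b), applied to $z'\oplus a\le_nz\oplus a$, the total continuation value does not increase. So both new actions are minimizers. This contradicts the minimality of $u'$.\qed

\section{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}
(a) We prove $s_t\le K$ by induction along every arrival sequence in $\{0,\dots,K\}$, whether or not it has positive probability. Clearly $s_1\le K$. Suppose $s_t\le K$ and put $n=K-a_{t+1}$. Then $w_t\le x_t+K=w_{t+1}+n$.

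Moreover $z_t\le_nz_{t+1}$. This is trivial for $D=\infty$. For finite $D$, append the same arrivals to both histories. The results either coincide, or their sums differ in that one entry of $z_t$ is replaced by $a_{t+1}$. Lemma~\ref{lem:bellman}(c) now gives $x_t\le x_{t+1}+n$, which is $s_{t+1}\le K$.

Next let $D=\infty$ and omit $\ast$ from the notation. Write $u=x_t$, $s=s_t$ and $s'=u-\pi(u)$. Then $s'\le K$, since $s'$ is the next service if $a_{t+1}=0$. Lemma~\ref{lem:bellman}(b) gives $V(u+a)\ge V(u)+V(a)$. Equation~\eqref{eq:bellman} at $w=0$ gives $\E V(a)=g_\infty-f(0)$. Therefore
\[
V(u+s)=f(s)+d\lceil u\rceil+\E V(u+a)-g_\infty\ge d\lceil u\rceil+V(u).
\]
On the other hand, the action $\pi(u)$ is feasible at workload $u+s$. Using $s,s'\le K$ and convexity,
\[
V(u+s)-V(u)\le f(s'+s)-f(s')\le f(K+s)-f(K)\le Ls.
\]
Hence $d\lceil x_t\rceil\le Ls_t\le LK$, and $x_t\le N$. Every history satisfies $z\le_0\ast$. By Lemma~\ref{lem:bellman}(c) and induction on $t$, the backlog of $\pi$ for finite $D$ is at most that for $D=\infty$.

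(b) Fix $t\ge0$ and let $r_j=x_t-s_{t+1}-\dots-s_{t+j}$. This is nonincreasing in $j$, and $r_j\le x_{t+j}$. If $j\ge1$ and $r_j>0$, then $\lceil x_{t+j}\rceil\ge(r_j+1)/2$, so
\[
r_{j-1}+1=r_j+1+s_{t+j}\ge\Big(1+\frac d{4L}\Big)(r_j+1).
\]
Thus $r_{D_0-1}>0$ would imply $N+1>(1+\frac d{4L})^{D_0-1}$, which is false. So $x_{t+D_0-1}\le a_{t+1}+\dots+a_{t+D_0-1}$, as required by~\eqref{eq:feas}. The last assertion follows because $g_D\ge g_\infty$.\qed

\section{Proofs of Lemmas~\ref{lem:sigma} and~\ref{lem:layers}}\label{app:layers}
\paragraph{Lemma~\ref{lem:sigma}.} There are four cases.

\emph{Case 1: $a=K$, $u>0$.} The inequality follows from~\eqref{eq:GK}.

\emph{Case 2: $a=K$, $u=0$.} Use the action $u_0=\mu(0)$ in~\eqref{eq:GK} at $x$. Since $G_K(0)=0$,
\[
G_K(x)\le f(K+x-u_0)-f(K-u_0)\le f(K+x)-f(K).
\]

\emph{Case 3: $a<K$, $u=0$.} Here $\sigma_a(x,0)=0$ by definition.

\emph{Case 4: $a<K$, $u>0$.} By~\eqref{eq:GK} at $0$, convexity and $a+x\le K$,
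\[
\ds+G(u)\ge f(K)-f(K-u)\ge f(a+x)-f(a+x-u).
\]

Finally, $\mu(x)=0$ would give $\sigma_K(x,0)=-\ds$. If $\ds>0$, Case~2 excludes this, and~\eqref{eq:GK} then gives $\sigma_K(x,\mu(x))=0$.\qed

\paragraph{Lemma~\ref{lem:layers}.} Let $\Delta=x_t-x_{t-1}\le a_t$. The $\Delta_t^i$ sum to $\Delta$, and the nonzero ones have the sign of $\Delta$. Hence $\Delta_t^i\le a_t$, so $\sigma_t^i$ is defined and is nonnegative by Lemma~\ref{lem:sigma}.

The function $\varphi(v)=f(a_t-v)-f(a_t)$ is convex and vanishes at $0$. For $\Delta\ne0$ this gives $\varphi(\Delta_t^i)\le(\Delta_t^i/\Delta)\varphi(\Delta)$. Summing over $i$ yields $\chi_t\ge0$. For $\Delta=0$ we have $\chi_t=0$.

Exactly $\lceil x_t\rceil$ layers are nonzero. So the definitions give
\[
f(s_t)+d\lceil x_t\rceil=f(a_t)+\chi_t+\sum_i\sigma_t^i-\delta\lceil x_t\rceil+\sum_i\big(G_{a_t}(x_{t-1}^i)-G(x_t^i)\big).
\]
Since $a_t$ is independent of $x_{t-1}$, we have $\E G_{a_t}(x_{t-1}^i)=\E G(x_{t-1}^i)$. The expectation of the last sum therefore telescopes in $t$, and leaves a bounded remainder.\qed

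\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
(a) The two-slot policy uses one layer, so $\chi_t=0$. By Lemma~\ref{lem:sigma} it has $\sigma_t^1=0$ and $\lceil x_t\rceil=\one_{\{a_t=K\}}$. Its cost follows from~\eqref{eq:identity}. If $K=1$ and $D=2$, every policy has $\lceil x_t\rceil\le a_t$, so~\eqref{eq:identity} also gives $g_2\ge\bar f-p\delta$.

(b) We use the identities $1-\rho=\alpha\rho$ and $p\rho=1-\alpha$. Write $y=1-x$, $y'=1-u$ and
\[
Q(y,y')=(y'-\rho y)^2/\rho .
\]
Try $G_1(x)=\alpha\rho y^2-2y+2-\alpha\rho$, which vanishes at $x=0$. Then $G(u)=qu^2+pG_1(u)=\alpha y'^2-2y'+2-\alpha$, and expansion gives
\[
(1+x-u)^2-1+q\rho+G(u)-G_1(x)=Q(y,y').
\]
The minimum over $u\in[0,1]$ is $0$, attained at $y'=\rho y$. So $G_1-\rho$ solves~\eqref{eq:J}. By uniqueness, $\ds=q\rho$ and $\mu(x)=1-\rho(1-x)$.\qed

\medskip
For later use, the same expansion shows that, for $u>0$,
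\begin{equation}\label{eq:sigmas}
\sigma_1(x,u)=Q(y,y'),\qquad \sigma_0(x,u)=Q(1,y')+2y(1-y').
\end{equation}
In this case we also have $\bar f=p$ and $\chi_t=2\sum_{i<j}\Delta_t^i\Delta_t^j$, where every product is nonnegative.

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
We first compute the cost of the $k$-level policy. We then prove a matching lower bound, treating the first layer and the higher layers separately. Note that $\lambda=2\rho-1$, $\alpha\rho<\frac12$ and $\ds=\alpha^2\rho<\frac\alpha2$. Put
\[
\omega_k=p^{k-1}\varepsilon_k=\frac{\rho}{1+\lambda^{-1}+\dots+\lambda^{1-k}}.
\]
Then $\omega_1=\rho$, $\omega_2=\rho-\frac12$ and $1/\omega_{k+1}=1/\rho+1/(\lambda\omega_k)$. The last identity gives
\begin{equation}\label{eq:riccati}
\min_{y'\in\mathbb R}\{Q(y,y')+p\omega_ky'^2\}=\omega_{k+1}y^2 .
\end{equation}

\paragraph{Step 1: the cost of the $k$-level policy.}
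Let $y_j=1-\bar x_j$. By~\eqref{eq:levels}, $\rho y_{j-1}-y_j=\rho^j\lambda^{k-j}(1-\lambda)/(1-\lambda^k)$. Summing a geometric series,
\[
\sum_{j=1}^kp^{j-1}Q(y_{j-1},y_j)=\omega_k.
\]
The level is an irreducible Markov chain. With $\nu=pq/(1-qp^{k-1})$, its stationary probabilities are $1-\nu/q$ at $0$, $\nu p^{j-1}$ at $1\le j<k$, and $\nu p^{k-1}/q$ at $k$.

Level $j\ge1$ is entered from another level with frequency $\nu p^{j-1}$. By~\eqref{eq:sigmas}, each such move has $\sigma_t^1=Q(y_{j-1},y_j)$; this includes the move from $k$ to $1$. All other moves have $\sigma_t^1=0$. The backlog is positive with frequency $p+\nu p^{k-1}$. By~\eqref{eq:identity}, the cost is
\[
p+\nu\omega_k-\delta(p+\nu p^{k-1})=p-p\delta-\gamma_k.
\]

\paragraph{Step 2: a potential function.}
Put $\eta=\delta+\gamma/p$, and for $y\ge0$ let
\[
A(y)=\inf_{k\ge1}\{\omega_ky^2-p^{k-1}\eta\}.
\]
Then $A$ is nondecreasing and $-\eta\le A\le0$. The inequality $\gamma\ge\gamma_k$ is equivalent to $\gamma\ge qp^k(\eta-\varepsilon_k)$, with equality at a maximizing $k$. Hence
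\begin{equation}\label{eq:A1}
pqA(1)=-\gamma,\qquad qA(1)=\delta-\eta.
\end{equation}
Both $\varepsilon_1=\rho$ and $\varepsilon_2=\rho^2/2$ exceed $\delta$, so a maximizing $k$ is at least $3$. For this $k$,
\[
\eta=\delta+qp^{k-1}(\eta-\varepsilon_k)\le\delta+qp^2\eta\le\delta+\tfrac4{27}\eta .
\]
Therefore
\begin{equation}\label{eq:eta}
\eta\le\tfrac{27}{23}\cdot\tfrac25\,\ds^2<\tfrac12\ds^2 .
\end{equation}
For $y\in[0,1]$ let $\hat y=\min\{y,\alpha\}$, and define
\[
\zeta(y)=\rho(2\alpha\hat y-\hat y^2),\qquad M(y)=\min\{0,\zeta(y)-\eta\},\qquad U=pA+qM.
\]
Then $-\eta\le U\le0$ and $M(0)=-\eta$. For $y\ge\alpha$ we have $\zeta(y)=\ds>\eta$, so $M(y)=0$. We claim that
\begin{equation}\label{eq:key}
Q(y,y')+U(y')\ge A(y)\qquad\text{for all }y\ge0,\ y'\in[0,1].
\end{equation}
If $M(y')=0$, this follows from~\eqref{eq:riccati}. Suppose $M(y')<0$. Then $y'<\alpha$ and $\alpha\rho y'\le\zeta(y')<\eta$. By~\eqref{eq:eta}, $y'^2<\eta^2/(q\rho^2)<q\eta/2$. So $\rho y'^2-\eta\le-p\eta$, and the infimum defining $A(y')$ is attained at $k=1$. With $\theta=\alpha\ds$ and $\tau=y-\theta$, and using $1/\rho+p\rho=2$, we get
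\[
Q(y,y')+U(y')=\rho y^2-\eta+(2-\ds)y'^2-2\tau y'.
\]
If $\tau\le0$, this is at least $\rho y^2-\eta\ge A(y)$. If $\tau>0$, subtract $\omega_2y^2-p\eta$, which is at least $A(y)$. Since $q\eta\le\theta^2/2$, the difference is at least
\[
\tfrac12(y^2-\theta^2)+(2-\ds)y'^2-2\tau y'=\tfrac12(2y'-\tau)^2+\ds(\alpha\tau-y'^2).
\]
If $\tau\ge y'$, both terms are nonnegative. If $0<\tau<y'$, the first term is at least $y'^2/2\ge\ds y'^2$. This proves~\eqref{eq:key}.

\paragraph{Step 3: the first layer.}
Consider any policy with bounded backlog. In slot $t$ write $y=1-x_{t-1}^1$ and $y'=1-x_t^1$, and let
\[
e_t=\sigma_t^1+\delta\big(a_t-\one_{\{x_t>0\}}\big)+U(y').
\]
If $a_t=1$, then $e_t\ge A(y)$. For $y'<1$ this is~\eqref{eq:sigmas} and~\eqref{eq:key}. For $y'=1$ we have $e_t\ge U(1)=pA(1)\ge A(1)\ge A(y)$.

If $a_t=0$, then $e_t\ge M(y)+pA(1)$. For $y'=1$ we have $e_t=pA(1)$. For $y'<1$,
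\[
\sigma_t^1\ge Q(1,y')+2\hat y(1-y')=Q(1+\hat y,y')+\zeta(y).
\]
So~\eqref{eq:key} and~\eqref{eq:A1} give $e_t\ge A(1)+\zeta(y)-\delta=pA(1)+\zeta(y)-\eta$.

Let $I_t$ be the indicator of $\{a_t=0,\ x_{t-1}>1\}$. On this event $y=0$, and we use a different bound, which saves $\sigma_t^1$ for Step~4:
\[
e_t\ge\sigma_t^1-\delta-\eta\ge M(y)+pA(1)+\sigma_t^1-\delta.
\]
Averaging over $a_t$ and using~\eqref{eq:A1},
\[
\E e_t\ge\E U(1-x_{t-1}^1)-\gamma+\E[I_t(\sigma_t^1-\delta)].
\]
Let $Z_T=\sum_{t=1}^T\sum_{i\ge2}\Prob(x_t^i>0)$. Then $\sum_{t\le T}\E I_t\le Z_T$. The terms in $U$ telescope, and we obtain
\begin{equation}\label{eq:first}
\sum_{t=1}^T\E\big[(1-I_t)\sigma_t^1-\delta\one_{\{x_t>0\}}\big]\ge-T(p\delta+\gamma)-\delta Z_T-O(1).
\end{equation}

\paragraph{Step 4: the higher layers.}
Let $i\ge2$ and $v=x_t^i>0$. By~\eqref{eq:sigmas}, for either value of $a_t$,
\[
\sigma_t^i\ge\big((\alpha\rho-v)^+\big)^2/\rho .
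\]
Layer $i-1$ is full at the end of slot $t$. Suppose $a_{t+1}=0$ and write $y'=1-x_{t+1}^{i-1}$. If $y'>0$, then layer $i$ has been emptied. So $\Delta_{t+1}^{i-1}\Delta_{t+1}^i=vy'$, and this also holds when $y'=0$. It follows that
\[
\tfrac12\sigma_{t+1}^{i-1}+2\Delta_{t+1}^{i-1}\Delta_{t+1}^i\ \ge\ h(v):=\min_{0\le r\le1}\Big\{\frac{(r-\rho)^2}{2\rho}+2vr\Big\}.
\]
For $y'<1$ this is~\eqref{eq:sigmas}. For $y'=1$ the left side is $2v\ge2v\rho\ge h(v)$.

The function $h$ is nondecreasing, and minimizing over all real $r$ gives $h(v)\ge2\rho v(1-v)$. With $\bar v=\min\{v,\alpha\rho\}$,
\begin{align*}
\tfrac12\sigma_t^i+qh(v)&\ge\frac{(\alpha\rho-\bar v)^2}{2\rho}+2q\rho\bar v(1-\bar v)\\
&=\frac{\ds}2-\alpha\rho(1-\alpha)\bar v+\frac\rho2(1-\alpha)(1+3\alpha)\bar v^2\\
&\ge\frac{2\alpha\ds}{1+3\alpha}\ \ge\ \frac{\alpha\ds}2\ \ge\ \ds^2 .
\end{align*}
Thus
\[
\E\Big[\one_{\{x_t^i>0\}}\Big(\tfrac12\sigma_t^i+\one_{\{a_{t+1}=0\}}\big(\tfrac12\sigma_{t+1}^{i-1}+2\Delta_{t+1}^{i-1}\Delta_{t+1}^i\big)\Big)\Big]\ge\ds^2\,\Prob(x_t^i>0).
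\]
Sum over $i\ge2$ and $t<T$. Each $\sigma_t^i$ with $i\ge2$ receives total weight at most $1$. The term $\sigma_t^1$ appears only when $I_t=1$. The product terms of slot $t$ sum to at most $\chi_t$. Hence
\begin{equation}\label{eq:higher}
\sum_{t=1}^T\E\Big[I_t\sigma_t^1+\sum_{i\ge2}\sigma_t^i+\chi_t\Big]\ge\ds^2Z_T-O(1).
\end{equation}

\paragraph{Step 5: proof of (a).}
We have $\sum_{t\le T}\E\lceil x_t\rceil=\sum_{t\le T}\Prob(x_t>0)+Z_T$. Substituting~\eqref{eq:first} and~\eqref{eq:higher} in~\eqref{eq:identity}, the expected cost of $T$ slots is at least
\[
T(p-p\delta-\gamma)+(\ds^2-2\delta)Z_T-O(1).
\]
Here $\ds^2\ge2\delta$. The optimal policy $\pi$ has bounded backlog, so $g_D\ge p-p\delta-\gamma$. Step~1 gives equality.

\paragraph{Step 6: proof of (b).}
By~(a) and Proposition~\ref{prop:two}, $g_2-g_D=\gamma$. We have $2\alpha\rho^{2k}\le\varepsilon_k\le\rho^{2k-1}$ and $p^k=(\rho^{2k})^\kappa$. A maximizing $k$ has $\varepsilon_k<\delta$. So it tends to infinity, and $\gamma\le qp^{k-1}\delta=O(\delta^{1+\kappa})$. For the least $k$ with $\rho^{2k-1}\le\delta/2$, we have $\rho^{2k}>\rho^3\delta/2$. Hence $\gamma\ge\gamma_k\ge qp^k\delta/2=\Omega(\delta^{1+\kappa})$.\qed

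\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
Feasibility holds by construction if $D<D_0$, and by Proposition~\ref{prop:bounds}(b) otherwise. Let $(x_t)$ be the backlog of $\pi$, using $\pi(\cdot,\ast)$ if $D\ge D_0$. Draw $\xi$ once, uniformly from $[0,1)$ and independently of the arrivals, and set
\[
\hat x_t=\lfloor mx_t+\xi\rfloor/m .
\]
Then $\hat x_0=0$ and $0\le\hat x_t\le\lceil x_t\rceil$. So the integer bounds $N$ and $b(z_t)$ are preserved, and the waiting cost does not increase.

Given the arrivals, the new service $\hat s_t$ equals $\lfloor ms_t\rfloor/m$ or $\lceil ms_t\rceil/m$, and its mean is $s_t$. It is therefore nonnegative, and its expected cost is $f_m(s_t)$, where $s_t\le K$.

If $D\ge D_0$ and $\hat x_t>0$, then $x_t>0$ and $ms_t\ge md/L\ge1$. Hence $\hat s_t\ge s_t/2\ge d\lceil\hat x_t\rceil/(2L)$.

So $(\hat x_t)$ is a randomized history-dependent policy for the finite problem, with cost at most $g_D+\max_{[0,K]}(f_m-f)$. The policy $\pi_m$ costs no more.\qed

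\section{Proof of Proposition~\ref{prop:tardy}}\label{app:tardy}
(a) Up to any time, every schedule pays at least as much as it does when $c_j=j$. The no-deferral policy and the two-slot policy pay the same in both models. The claim follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:two}(a).

(b) Let $d=\ds$ and fix $n\ge1$. In each run of consecutive arrivals, follow the two-slot policy for the first $n$ requests. This leaves $1-\rho^n$ of the $n$th request. In the next $j-1$ slots of the run, serve the new request completely and nothing else. After that, resume the two-slot policy in first-come first-served order. Clear the system in every empty slot.

The $n$th request waits at most $j<D$ slots, and every other request at most one. At most one request waits at a time. By~\eqref{eq:sigmas}, $\sigma_t^1=Q(\rho^n,\rho^n)=\ds\rho^{2n}$ in the at most $j-1$ modified slots, and $\sigma_t^1=0$ in all others.

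Runs of length at least $n$ occur with frequency $qp^n$. In such a run, the $n$th request crosses its $i$th boundary with probability $p^{i-1}$, for $i\le j$. It pays $\ds(c_i-c_{i-1})$ there in place of $\ds$. By~\eqref{eq:identity}, the average cost is at most
\[
p+qp^n\ds\Big[(j-1)\rho^{2n}+\sum_{i=1}^jp^{i-1}(c_i-c_{i-1}-1)\Big].
\]
This is less than $p$ for large $n$. The cost of this policy is affine in $d$, so it stays below $p$ for $d$ slightly above $\ds$. Finally, the sum over $i$ tends to $c_j-j$ as $p\uparrow1$.\qed

\end{document}
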